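\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\br}{\mathbf{r}}

\title{Components of Equivariant Linear Networks:\\
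A Short Proof by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrices of bounded rank that commute with a permutation form an algebraic
variety. Kohn, Sattelberger, and Shahverdi determined its irreducible components,
first over the complex and then over the real numbers, and identified them with
products of determinantal varieties. We give one short proof for both fields. Its
only lemma is polynomial interpolation at roots of unity, and it uses no
representation theory. The proof also parameterizes each component by an
autoencoder, and it finds the real components on which the rank bound is not
attained. As by-products, we prove the degree formula that these authors
conjectured, and we classify the components attaining the rank bound for
arbitrary permutation groups.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

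\section{Introduction}\label{sec:intro}
When the data of a learning task have a symmetry, such as the rotation or the
shift of an image, one would like the network to respect it. Linear autoencoders
$\RR^n\to\RR^r\to\RR^n$ are a basic model in which this requirement interacts
with a bottleneck. They compute the $n\times n$ matrices of rank at most~$r$. If
the symmetry is a permutation with matrix $P$, the functions of interest are the
points of
\begin{align}
\cE_r(\KK)\,\coloneqq\,\{\,M\in\KK^{n\times n}\mid MP=PM,\ \rank M\le r\,\}
\end{align}
for $\KK=\RR$. The function space of a linear network is irreducible, whereas
$\cE_r(\RR)$ usually is not. Designing an equivariant autoencoder therefore
involves choosing an irreducible component.

These components are the subject of the main theorem of Kohn, Sattelberger, and
Shahverdi, which has a complex and a real version
\cite[Theorems~4.2 and~4.8]{KSS}. It indexes the components by the ways of
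distributing $r$ among the eigenvalues of $P$, and it says that a Fourier base
change turns each component into a product of determinantal varieties. The real
version concerns the components that contain a matrix of rank~$r$.

\bigskip
\noindent{\bf Main results.}
We prove both versions at once, for the same base changes
(Theorem~\ref{thm:main}). The idea is to replace $P$ by the set of all
polynomials in~$P$. We read the entries of a vector along each cycle as the
coefficients of a polynomial, and we evaluate it at roots of unity. By
interpolation, these values are coordinates. By interpolation again, the
polynomials in $P$ are exactly the operators that multiply the values at each
root by an arbitrary scalar. Hence equivariance is the same as linearity over
these scalars, and no commutation equation has to be solved.

The whole proof consists of Lemma~\ref{lem:interp},
Proposition~\ref{prop:linear}, and the proof of Theorem~\ref{thm:main}. It
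includes the verification that the listed sets are irreducible and not contained
in one another, which is implicit in~\cite{KSS}. It also yields the
parameterization of \cite[Proposition~4.19]{KSS} and the real components without
a matrix of rank~$r$. Afterwards, we prove \cite[Conjecture~4.13]{KSS} on the
degrees of the real components, minimize the squared-error loss, and extend the
indexing of the components to non-cyclic groups. The main proof does not depend
on these additions.

\bigskip
\noindent{\bf Related work.}
The proof in \cite{KSS} is the only one we know in the literature. It
diagonalizes $P$ (Procedure~2.16 and Lemma~2.15 there), eliminates off-diagonal
blocks with the Cayley--Hamilton theorem (Lemma~2.18), and counts eigenvalues
(Lemma~2.19). For the real version, it builds a second normal form out of
rotation blocks (Section~4.1.2) and computes the commutant of such blocks
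(Lemma~4.7). Our two uses of interpolation replace this chain, so the saving is
largest over~$\RR$. The last idea, distributing the rank among the blocks, is
taken from~\cite{KSS}.

The block form of an equivariant map is classical. The other standard route to
it uses complete reducibility, Schur's lemma, and, over $\RR$, the irreducible
representations with their endomorphism algebras~\cite{Serre}. Hoyos et
al.~\cite{Hoyos} follow this route to obtain equivariant Eckart--Young theorems
for finite groups. Proposition~\ref{prop:linear} is the cyclic case of that block
form, proved without those inputs. Our tool is classical as well: it is the
Chinese remainder theorem for $t^\ell-1$, which is used in the same manner to
decompose quasi-cyclic codes~\cite{LingSole}, their analogues with cycles of
unequal lengths~\cite{GQC}, and signal spaces~\cite{PM}. Our contribution is the
resulting proof of the component theorem. For invariant linear networks, which
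we do not treat, see \cite[Section~3]{KSS} and~\cite{DM}. Group actions on the
hidden layers of equivariant networks are studied in~\cite{SMBK}.

\bigskip
\noindent{\bf Notation.}
Throughout, $\KK$ is $\RR$ or $\CC$, and $0\le r\le n$. Topological terms refer
to the Zariski topology given by polynomials over~$\KK$. We write
$\cM_{r,m\times n}(\KK)$ for the set of $m\times n$ matrices over $\KK$ of rank at
most~$r$. We fix a permutation $\sigma\in\cS_n$ with matrix $P$, order $N$, and
cycle lengths $\ell_1,\ldots,\ell_k$, fixed points included. When $\KK=\RR$, we
identify $\CC$ with $\RR^2$ by real and imaginary parts. A complex matrix $Z$ is
then represented by the real matrix $\cR(Z)$ in which each entry $a+ib$ is
replaced by $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$.

\bigskip
\noindent{\bf Outline.}
Section~\ref{sec:prelim} gives an example and introduces the coordinates. The
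main theorem is proved in Section~\ref{sec:equiv}. Section~\ref{sec:more}
collects the by-products, and Section~\ref{sec:outlook} concludes.

\section{Warm-up and preliminaries}\label{sec:prelim}

\subsection{Warm-up example: shifting three pixels}\label{sec:warmup}
Let $P$ shift the entries of $(x_0,x_1,x_2)\in\RR^3$ cyclically to the right.
Put $x(t)=x_0+x_1t+x_2t^2$ and $\omega=e^{2\pi i/3}$. The values
$(x(1),x(\omega))$ identify $\RR^3$ with $\RR\oplus\CC$, and the circulant matrix
$g(P)=a\Id+bP+cP^2$ multiplies the two summands by $g(1)$ and $g(\omega)$. It is
singular when one of these scalars vanishes. Thus $\cE_2(\RR)$ is the union of
the plane $a+b+c=0$ and the line $a=b=c$. Note that the line is a component
without any matrix of rank~$2$.

\subsection{Interpolation at roots of unity}
Let $\Lambda_\ell$ be the set of complex $\ell$-th roots of unity, where for
$\KK=\RR$ we omit those with negative imaginary part. For
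$\lambda\in\Lambda_\ell$, put
\[
\KK_\lambda\coloneqq\KK[\lambda]\in\{\RR,\CC\}
\qquad\text{and}\qquad
e_\lambda\coloneqq\dim_\KK\KK_\lambda .
\]
Thus $e_\lambda=2$ if $\KK=\RR$ and $\lambda\notin\RR$, and $e_\lambda=1$
otherwise.

\begin{lemma}\label{lem:interp}
Evaluation $g\mapsto(g(\lambda))_\lambda$ is a $\KK$-linear bijection from the
polynomials in $\KK[t]$ of degree less than $\ell$ onto
$\prod_{\lambda\in\Lambda_\ell}\KK_\lambda$.
\end{lemma}
\begin{proof}
Both spaces have dimension $\ell$ over $\KK$. A polynomial in the kernel also
vanishes at the omitted roots, by conjugation. It thus has $\ell$ roots and is
zero.
\end{proof}

Number the entries of $x\in\KK^n$ along the cycles, so that
$(Px)_{j,s}=x_{j,s-1}$ for $j=1,\ldots,k$ and $s$ modulo $\ell_j$. Let
$x_j(t)\coloneqq\sum_{s=0}^{\ell_j-1}x_{j,s}t^s$. For
$\lambda\in\Lambda\coloneqq\Lambda_N$, put
$d_\lambda\coloneqq\#\{j\mid\lambda^{\ell_j}=1\}$, which may be zero.
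Lemma~\ref{lem:interp}, applied to each cycle, shows that
\begin{align}\label{eq:Phi}
\Phi\colon\ \KK^n\longrightarrow\bigoplus_{\lambda\in\Lambda}\KK_\lambda^{d_\lambda},
\qquad
x\,\mapsto\,\bigl(c_{j,\lambda}\,x_j(\lambda)\bigr)_{\lambda\in\Lambda,\ j:\,\lambda^{\ell_j}=1},
\end{align}
is a $\KK$-linear isomorphism for any positive constants $c_{j,\lambda}$. Their
values play no role in the main proof. To match \cite{KSS}, we take
$c_{j,\lambda}=1/\ell_j$ over $\CC$ and $c_{j,\lambda}=\sqrt{e_\lambda/\ell_j}$
over~$\RR$.

\section{Equivariance under cyclic groups}\label{sec:equiv}

\subsection{Equivariance as linearity}

\begin{proposition}\label{prop:linear}
A matrix $M\in\KK^{n\times n}$ commutes with $P$ if and only if
$\Phi M\Phi^{-1}=\bigoplus_{\lambda}M_\lambda$ for some matrices
$M_\lambda\in\KK_\lambda^{d_\lambda\times d_\lambda}$. In that case,
\begin{align}\label{eq:rank}
\rank M\,=\,\sum_{\lambda\in\Lambda}e_\lambda\rank M_\lambda ,
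\end{align}
where the rank of $M_\lambda$ is taken over $\KK_\lambda$.
\end{proposition}
\begin{proof}
Identify the two spaces in \eqref{eq:Phi}. If $\lambda^{\ell_j}=1$, then
$(Px)_j(\lambda)=\lambda\,x_j(\lambda)$. So, for $g\in\KK[t]$, the operator
$g(P)$ multiplies the summand $\KK_\lambda^{d_\lambda}$ by $g(\lambda)$. By
Lemma~\ref{lem:interp} with $\ell=N$, the polynomials in $P$ are therefore
exactly the operators $\bigoplus_\lambda z_\lambda\Id_{d_\lambda}$ with arbitrary
$z_\lambda\in\KK_\lambda$. Commuting with $P$ means commuting with all of these,
that is, preserving each summand and being $\KK_\lambda$-linear on it.
Equation~\eqref{eq:rank} is the $\KK$-dimension of
$\im M=\bigoplus_\lambda\im M_\lambda$.
\end{proof}

\subsection{Irreducible components of \texorpdfstring{$\cE_r(\KK)$}{the equivariant variety}}
A \emph{rank vector} is a tuple of integers $\br=(r_\lambda)_{\lambda\in\Lambda}$
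with $0\le r_\lambda\le d_\lambda$. Put $|\br|\coloneqq\sum_\lambda e_\lambda
r_\lambda$, and define $\cE^{\br}\subset\KK^{n\times n}$ by
\begin{align}\label{eq:product}
\Phi\,\cE^{\br}\,\Phi^{-1}\ =\ \prod_{\lambda\in\Lambda}
\cM_{r_\lambda,d_\lambda\times d_\lambda}(\KK_\lambda),
\end{align}
where the product is read as a set of block diagonal matrices.

\begin{theorem}\label{thm:main}
The map $\br\mapsto\cE^{\br}$ is a bijection from the rank vectors with $|\br|=r$
to the irreducible components of $\cE_r(\KK)$ that contain a matrix of rank~$r$.
Over $\CC$, there are no other components. Over $\RR$, the others correspond in
the same way to the rank vectors with $|\br|=r-1$ and $r_\lambda=d_\lambda$ for
all real $\lambda\in\Lambda$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:linear}, $\cE_r(\KK)$ is the union of the finitely many
sets $\cE^{\br}$ with $|\br|\le r$. Each of them is closed: it is cut out of the
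linear space $\cE_n(\KK)$ by minors of the $M_\lambda$, split into real and
imaginary parts if $\KK=\RR$. Each is irreducible, because it is the image of a
$\KK$-vector space under the polynomial map
\begin{align}\label{eq:param}
\prod_\lambda\bigl(\KK_\lambda^{d_\lambda\times r_\lambda}\times
\KK_\lambda^{r_\lambda\times d_\lambda}\bigr)\longrightarrow\KK^{n\times n},
\qquad
(A_\lambda,B_\lambda)_\lambda\,\mapsto\,
\Phi^{-1}\Bigl(\bigoplus_\lambda A_\lambda B_\lambda\Bigr)\Phi .
\end{align}
Since $\cE^{\br}$ contains the matrix with blocks $\Id_{r_\lambda}\oplus0$, its
largest rank is $|\br|$, and $\cE^{\br}\subseteq\cE^{\br'}$ holds exactly when
$\br\le\br'$ entrywise. So the components correspond bijectively to the maximal
rank vectors among those with $|\br|\le r$.

Every $\br$ with $|\br|=r$ is maximal. If $|\br|<r$, then $r_\lambda<d_\lambda$
for some $\lambda$, because $\sum_\lambda e_\lambda d_\lambda=n\ge r$. In this
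case, $\br$ is maximal if and only if $e_\lambda>r-|\br|$ for all such $\lambda$.
This means that $|\br|=r-1$ and that all such $\lambda$ have $e_\lambda=2$.
\end{proof}

\begin{remark}[The notation of \cite{KSS}]\label{rem:dictionary}
If $\lambda$ has order $l$, then $d_\lambda$ is the number of cycle lengths
divisible by $l$, called $d_l$ in~\cite{KSS}. Over $\CC$, write $r_{l,m}$ for
$r_\lambda$, where $\lambda=e^{2\pi im/l}$ and $m\in(\ZZ/l\ZZ)^\times$. The
condition $|\br|=r$ reads $\sum r_{l,m}=r$, and the factors in
\eqref{eq:product} are $\cM_{r_{l,m},d_l\times d_l}(\CC)$. Over $\RR$, label
$\lambda$ by $\bar\lambda=e^{2\pi im/l}$ instead, so that
$\frac12\le\frac ml\le1$. The condition reads
\[
r_{1,1}+r_{2,1}+\sum_{l\ge3}\ \sum_{\substack{\gcd(m,l)=1\\ l/2<m<l}}2\,r_{l,m}\,=\,r .
\]
The factors are $\cM_{r_{l,1},d_l\times d_l}(\RR)$ for $l=1,2$, and
$\cR(\cM_{r_{l,m},d_l\times d_l}(\CC))$ for $l\ge3$.

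The base changes agree as well, up to the order of the blocks and cycles.
Summing geometric series gives the familiar identities
\[
x_{j,s}=\frac1{\ell_j}\sum_{\lambda^{\ell_j}=1}x_j(\lambda)\,\lambda^{-s}
\qquad\text{and}\qquad
\sum_s|x_{j,s}|^2=\frac1{\ell_j}\sum_{\lambda^{\ell_j}=1}|x_j(\lambda)|^2 .
\]
Over $\CC$, the first says that the columns of $\Phi^{-1}$ are the Vandermonde
vectors $(\lambda^{-s})_s$ on the cycles, as in \cite[Procedure~2.16]{KSS}. Over
$\RR$, the second says that $\Phi$ is orthogonal. The columns of
$\Phi^{-1}=\Phi^\top$ are thus the normalized nonzero real and imaginary parts of
the vectors $(\lambda^s)_s$, which form the matrix $Q_\sigma$ of
\cite[Section~4.1.2]{KSS}. Hence Theorem~\ref{thm:main} contains
\cite[Theorems~4.2 and~4.8]{KSS} in full.
\end{remark}

\begin{example}
The number of rank vectors with $|\br|=r$ is the coefficient of $z^r$ in
$\prod_\lambda(1+z^{e_\lambda}+\cdots+z^{e_\lambda d_\lambda})$. A quarter turn
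of a $3\times3$ image has cycle lengths $4,4,1$. The products over $\CC$ and over
$\RR$ are
\[
(1+z+z^2+z^3)(1+z+z^2)^3
\quad\text{and}\quad
(1+z+z^2+z^3)(1+z+z^2)(1+z^2+z^4).
\]
Their coefficients of $z^3$ are $17$ and $5$, in agreement with
\cite[Examples~4.3 and~4.9]{KSS}.
\end{example}

\begin{remark}[Network design]
The map \eqref{eq:param} is an autoencoder of hidden width $|\br|$, with encoder
$(\bigoplus B_\lambda)\Phi$ and decoder $\Phi^{-1}(\bigoplus A_\lambda)$. Its
function space is $\cE^{\br}$. The direct sums prescribe the sparsity, and the
blocks $\cR(A_\lambda)$ and $\cR(B_\lambda)$ prescribe the shared weights. This
recovers \cite[Proposition~4.19]{KSS}.
\end{remark}

\section{Degrees, loss minimization, and other groups}\label{sec:more}

\subsection{Dimension, degree, and singular locus}
For a real variety, these notions refer to its complex Zariski closure. The next
statement is an instance of a standard fact on restriction of scalars: a complex
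variety, viewed as a real one, complexifies to its product with its conjugate.
It proves \cite[Conjecture~4.13]{KSS}.

\begin{proposition}\label{prop:degree}
The closure of $\cR(\cM_{r,m\times n}(\CC))$ in $\CC^{2m\times2n}$ is linearly
isomorphic to $\cM_{r,m\times n}(\CC)\times\cM_{r,m\times n}(\CC)$. In
particular, its degree is $(\deg\cM_{r,m\times n}(\CC))^2$.
\end{proposition}
\begin{proof}
For $T=\left(\begin{smallmatrix}1&i\\1&-i\end{smallmatrix}\right)$, we have
$T\cR(z)T^{-1}=\diag(z,\bar z)$. So fixed base changes on both sides turn every
$\cR(Z)$ into $Z\oplus\bar Z$. Our set becomes the set of all
$AB\oplus\bar A\bar B$ with $A\in\CC^{m\times r}$ and $B\in\CC^{r\times n}$. A
polynomial $f(w,w')$ with $f(w,\bar w)=0$ for all complex vectors $w$ is zero, as
the invertible substitution $w=u+iv$, $w'=u-iv$ shows. Hence a polynomial
vanishes on all $AB\oplus\bar A\bar B$ if and only if it vanishes on all
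$AB\oplus A'B'$. The latter matrices form the claimed product, which is closed.
Degrees of affine cones multiply under products, since their Hilbert series do.
\end{proof}

\begin{corollary}\label{cor:invariants}
Over either field,
\[
\dim\cE^{\br}=\sum_\lambda e_\lambda r_\lambda(2d_\lambda-r_\lambda)
\qquad\text{and}\qquad
\deg\cE^{\br}=\prod_\lambda
\bigl(\deg\cM_{r_\lambda,d_\lambda\times d_\lambda}(\CC)\bigr)^{e_\lambda}.
\]
A point $M$ of $\cE^{\br}$ is singular if and only if
$\rank M_\lambda<r_\lambda<d_\lambda$ for some $\lambda$.
\end{corollary}
\begin{proof}
Real pairs $(A,B)$ are dense among complex pairs, so $\cM_{s,d\times d}(\RR)$ has
closure $\cM_{s,d\times d}(\CC)$. With Proposition~\ref{prop:degree}, it follows
that the complex closure of \eqref{eq:product} is linearly isomorphic to
$\prod_\lambda\cM_{r_\lambda,d_\lambda\times d_\lambda}(\CC)^{e_\lambda}$. The
variety $\cM_{s,d\times d}(\CC)$ has dimension $s(2d-s)$. It is smooth for $s=d$,
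and otherwise singular exactly at the matrices of rank less than $s$
\cite[Lectures~12 and~14]{Harris}. A point of a product is smooth if and only if
it is smooth in every factor.
\end{proof}

The condition $r_\lambda<d_\lambda$ is absent from
\cite[Propositions~4.4 and~4.12]{KSS}, but it is needed: the plane in
Section~\ref{sec:warmup} is smooth at the origin.

\subsection{Minimizing the squared-error loss}
For a real or complex matrix $Z$, let $[Z]_s$ arise from a singular value
decomposition by keeping only the $s$ largest singular values. The Eckart--Young
theorem states that $[Z]_s$ is a closest matrix to $Z$ of rank at most $s$ in the
(Hermitian) Frobenius norm \cite[Section~7.4]{HJ}. Applying it block by block is
the method of \cite[Section~4.2]{KSS}; see also~\cite{Hoyos}.

\begin{proposition}
Let $\KK=\RR$ and $X,Y\in\RR^{n\times p}$ with $\rank X=n$. Let
$X_\lambda,Y_\lambda\in\KK_\lambda^{d_\lambda\times p}$ be the blocks of $\Phi X$
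and $\Phi Y$, and put $S_\lambda=(X_\lambda X_\lambda^*)^{1/2}$. Then
$\|MX-Y\|_F^2$ attains its minimum on $\cE^{\br}$ at the matrix with blocks
$M_\lambda=[\,Y_\lambda X_\lambda^*S_\lambda^{-1}\,]_{r_\lambda}\,S_\lambda^{-1}$.
\end{proposition}
\begin{proof}
Since $\Phi$ is orthogonal, the loss equals
$\sum_\lambda\|M_\lambda X_\lambda-Y_\lambda\|_F^2$. As $X$ is surjective, so is
$X_\lambda$, and $S_\lambda$ is invertible. Expanding the squares shows that each
summand differs from
$\|M_\lambda S_\lambda-Y_\lambda X_\lambda^*S_\lambda^{-1}\|_F^2$ by a constant.
Now apply the Eckart--Young theorem over $\KK_\lambda$ to the unknown
$M_\lambda S_\lambda$.
\end{proof}

For non-real $\lambda$, this uses a complex singular value decomposition. The
proof of \cite[Proposition~4.15]{KSS} instead imposes the rank bound on the real
matrix of odd rows of $\cR(M_\lambda)$. That is a different constraint:
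$Z=\left(\begin{smallmatrix}1&0\\i&0\end{smallmatrix}\right)$ has rank~$1$, while
the odd rows of $\cR(Z)$ have rank~$2$.

\subsection{Components for non-cyclic groups}
Non-cyclic groups are left for future work in \cite[Section~6]{KSS}. If one asks
only for the bijection in Theorem~\ref{thm:main}, and not for the product form,
they can be handled without coordinates. For $G\le\cS_n$, let $\cE^G_r(\KK)$ be
the set of matrices of rank at most $r$ that commute with all elements of~$G$.

\begin{proposition}\label{prop:noncyclic}
The irreducible components of $\cE^G_r(\KK)$ that contain a matrix of rank $r$
are in bijection with the $G$-isomorphism classes of $r$-dimensional $G$-stable
subspaces $W\subseteq\KK^n$.
\end{proposition}
\begin{proof}
The matrices of rank exactly $r$ form an open subset $U$ of $\cE^G_r(\KK)$.
Partition it into the sets $U_W=\{M\in U\mid\im M\cong W\}$. The elements of
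$U_W$ are the products $AB$ of an equivariant injection $A\colon W\to\KK^n$ and an
equivariant surjection $B\colon\KK^n\to W$. These pairs form an open subset of a
vector space. It contains the pair of inclusion and orthogonal projection,
because $G$ acts by isometries. Hence $U_W$ is nonempty and irreducible.

Let $M\in U_W$, and let $\Pi$ be the orthogonal projection onto $\im M$. The
matrices $M'\in U$ with $\rank(\Pi M')\ge r$ form an open neighborhood of $M$. For
each of them, $\Pi$ restricts to a $G$-isomorphism $\im M'\to\im M$. So $U_W$ is
open. Being disjoint, open, and irreducible, the sets $U_W$ are the components of
$U$. Their closures are the components of $\cE^G_r(\KK)$ that meet~$U$.
\end{proof}

\section{Conclusion and outlook}\label{sec:outlook}
Interpolation at roots of unity turns equivariance under a permutation into
linearity over a product of fields. The complex components, the real components,
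and their parameterizations all follow from this observation and the
factorization of a low-rank matrix. For any permutation group,
Proposition~\ref{prop:noncyclic} shows that choosing a component that attains the
rank bound amounts to choosing how the group acts on the bottleneck. The product
form for non-abelian groups is beyond the interpolation argument, since the
algebra generated by the group is then no longer a product of fields. There,
Schur's lemma remains the natural tool.

\begin{thebibliography}{10}
\addcontentsline{toc}{section}{References}

\bibitem{DM}
H.~Duan and G.~Mont\'ufar.
Understanding learning invariance in deep linear networks.
arXiv:2506.13714, 2025.

\bibitem{GQC}
C.~G\"uneri, F.~\"Ozbudak, B.~\"Ozkaya, E.~Sa\c{c}{\i}kara, Z.~Sepasdar, and
P.~Sol\'e.
Structure and performance of generalized quasi-cyclic codes.
arXiv:1702.00153, 2017.

\bibitem{Harris}
J.~Harris.
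\emph{Algebraic Geometry: A First Course}.
Springer, 1992.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}.
Cambridge University Press, second edition, 2013.

\bibitem{Hoyos}
P.~Hoyos, S.~Ubaru, D.~Huh, V.~Kalantzis, K.~L. Clarkson, M.~Kilmer, H.~Avron,
and L.~Horesh.
Exact symmetry as algebra: Group-structured tensors that enforce physical
selection rules.
arXiv:2605.20440, 2026.

\bibitem{KSS}
K.~Kohn, A.-L. Sattelberger, and V.~Shahverdi.
Geometry of linear neural networks: Equivariance and invariance under permutation
groups.
arXiv:2309.13736, 2023. Statement numbers refer to the revised version.

\bibitem{LingSole}
S.~Ling and P.~Sol\'e.
On the algebraic structure of quasi-cyclic codes I: Finite fields.
\emph{IEEE Trans. Inform. Theory}, 47(7):2751--2760, 2001.

\bibitem{PM}
M.~P\"uschel and J.~M.~F. Moura.
Algebraic signal processing theory.
arXiv:cs/0612077, 2006.

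\bibitem{Serre}
J.-P. Serre.
\emph{Linear Representations of Finite Groups}.
Springer, 1977.

\bibitem{SMBK}
V.~Shahverdi, G.~L. Marchetti, G.~B\"okman, and K.~Kohn.
Identifiable equivariant networks are layerwise equivariant.
arXiv:2601.21645, 2026.

\end{thebibliography}
\end{document}
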